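# Counting essentially separable and essentially cyclic directed graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meek and Sadeghi divide graphs into essentially separable graphs, whose independence models have an acyclic representation, and essentially cyclic graphs, whose models do not. We ask how the separation equivalence classes of directed graphs, with cycles allowed, are divided between the two kinds. We show that the number of classes on $n$ labelled vertices is asymptotic to a constant multiple of the number of directed acyclic graphs (DAGs). The classes of DAGs, the other essentially separable classes and the essentially cyclic classes each have a positive limiting proportion. We also show that feedback in a typical class is confined to boundedly many variables. The probability that some graph in a uniformly chosen class has at least $r$ ancestors of cycles is $2^{-\Omega(\log^2 r)}$, uniformly in $n$, and this rate cannot be improved.

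## 1. Introduction

A graph specifies a statistical model through the independence statements that can be read from it by vertex separation. Graphs with the same separation statements specify the same model and cannot be told apart by independence tests. The number of separation equivalence classes in a family of graphs therefore measures how much the family can express.

Directed graphs with cycles describe systems with feedback [14]. Their equivalence classes under d-separation were characterized by Richardson [11] and by Claassen and Mooij [2]. Meek and Sadeghi [10] recently divided these classes, and those of more general mixed graphs, into two kinds. A graph is essentially separable if it is equivalent to a mixed graph in which all non-adjacent vertices can be separated. Otherwise it is essentially cyclic. Their canonical representation and their identification algorithm are designed for the first kind.

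We ask what proportion of the equivalence classes of directed graphs is essentially separable. The question has to be asked of classes. Almost every directed graph is strongly connected with a common child for every pair of vertices, and so has no separation statements at all.

The counts known to us concern acyclic graphs. The number of DAGs has order $n!\,2^{\binom n2}\rho^{-n}$, where $\rho\approx1.488$ [1, 12, 15]. Gillispie and Perlman [5] counted their equivalence classes for small $n$. The closest earlier result is that of Schmid and Sly [13], who proved that the ratio of DAG classes to DAGs has a positive limit. For cyclic graphs, Jahn, Eberhardt and Schulman [6] gave lower bounds on the sizes of classes.

We show that allowing cycles multiplies the number of classes by a factor that converges to a finite limit, although it raises the number of graphs to $4^{\binom n2}$. The proportion of essentially separable classes converges to a number strictly between zero and one.

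We also describe where the cycles of a typical class lie. With high probability, in every graph of the class, the cycles and all their ancestors form a set of bounded size. The reason is that some edges into a cycle can be detected only through pairs of parents with no other common child among the ancestors of the cycle. A cycle with many ancestors rarely has enough such pairs.

## 2. Preliminaries

In this section we fix terminology and state the known results that we use. Logarithms are to base two. Proofs are given in the appendices.

### 2.1. Graphs and vertex separation

A *mixed graph* may have directed, undirected and bidirected edges. A *section* of a walk is a maximal undirected subwalk, possibly a single vertex. It is a *collider section* if the walk has an arrowhead at it on both sides. A walk is *connecting* given $C$ if the sections that meet $C$ are exactly its collider sections.

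For distinct $i,j\notin C$, we write $i\perp j\mid C$ if no walk between $i$ and $j$ is connecting given $C$. These statements form the *model* $I(G)$. Two graphs are *equivalent* if they have the same model, and we identify an equivalence class with its model.

Two vertices are *separable* if some set separates them. A graph is *separable* if all its non-adjacent pairs are separable, and *essentially separable* if it is equivalent to a separable mixed graph. We call the remaining graphs *essentially cyclic*. This name agrees with [10, Theorem 5.1], but our proofs do not use that theorem.

A *directed graph* has only directed edges and no loops. It may contain both $u\to v$ and $v\to u$. We write $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{An}$ for parents, children and ancestors, and each vertex is its own ancestor and descendant. We also use the following terms.

- The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$.
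- A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. A set is *final* if its complement is ancestral.
- A *component* is a strongly connected component. It is *terminal* if it is a final set. Its *parents* are the vertices outside it that have a child in it.
- A *sink* is a vertex without children.
- The *core* of a graph is the set of all ancestors of vertices that lie on directed cycles.

The subgraph induced by the core has no sink. A graph has no sink exactly when its core is the whole vertex set.

### 2.2. Moral graphs and profiles

For an ancestral set $A$, the *moral graph* $M(A)$ joins two vertices of $A$ when both lie in the family of some vertex of $A$. The following criterion is standard [9, 14].

**Proposition 2.1.** *In a directed graph, $i\perp j\mid C$ if and only if $C$ meets every path between $i$ and $j$ in $M(\mathrm{An}(C\cup\{i,j\}))$.*

It has three immediate consequences.

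- **(M1)** If $A$ is ancestral, then $I(G[A])$ is the restriction of $I(G)$ to $A$.
- **(M2)** If $i\perp j\mid C$ and $v\in\mathrm{An}(\{i,j\})\setminus\{i,j\}$, then $i\perp j\mid C\cup\{v\}$.
- **(M3)** Two vertices $i,j$ of an ancestral set $A$ are non-adjacent in $M(A)$ if and only if $i\perp j\mid A\setminus\{i,j\}$.

The *profile* of a directed graph consists of its ancestor relation and the graphs $M(\mathrm{An}(v))$ for all vertices $v$. Since $M(A)$ is the union of these graphs over $v\in A$, the profile determines the model.

For a component $T$, let $\Gamma_T$ be the union of the cliques on the sets $\mathrm{fa}(v)$, $v\in T$. If $T$ is terminal, then $T$, $\Gamma_T$ and the profile of $G-T$ determine the profile of $G$. Hence, if $F$ is final, the edges with heads in $F$ and the profile of $G-F$ determine the profile of $G$.

### 2.3. Counting directed acyclic graphs

Let $D_n$ be the number of DAGs on $n$ labelled vertices. Let $\rho=1.488\ldots$ be the smallest positive zero of $\sum_j(-x)^j/(j!\,2^{\binom j2})$, and put
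$$g(n)=n!\,2^{\binom n2}\rho^{-n},\qquad \delta_n=D_n/g(n).$$
The function $g$ satisfies
$$\binom nk2^{k(n-k)}g(k)\,g(n-k)=g(n).\tag{1}$$
It is known [1, 12, 15] that $\delta_n$ has a finite positive limit, and that
$$\sum_{j=0}^n(-1)^j\binom nj2^{j(n-j)}D_{n-j}=0\qquad(n\ge1).\tag{2}$$

Let $N_{\rm dag}(n)$ be the number of models of DAGs on $n$ labelled vertices. By [13, Theorem 1.3], $N_{\rm dag}(n)/D_n$ has a positive limit. In particular, $N_{\rm dag}(n)=\Theta(g(n))$.

## 3. Graphical characterization of essentially separable directed graphs

In this section we give the test for essential separability that is used in the count.

**Proposition 3.1.** *A directed graph is essentially separable if and only if, for every component $T$, any two parents of $T$ are adjacent in $M(\mathrm{An}(T))$. In that case it is equivalent to a chain graph.*

Two familiar graphs illustrate the proposition:
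$$G_1:\ a\to b\to c\to d\to a,\qquad\qquad G_2:\ a\to c\rightleftarrows d\leftarrow b.$$
The only component of $G_1$ has no parents, so $G_1$ is essentially separable. In $G_2$, the parents $a$ and $b$ of $\{c,d\}$ lie in no common family, so $G_2$ is essentially cyclic.

The parents of a one-vertex component always satisfy the condition. Therefore adding or deleting a sink does not affect essential separability.

## 4. Counting separation equivalence classes

In this section we state the main result. Let $N_{\rm dir}(n)$ be the number of models of directed graphs on $n$ labelled vertices, and let $N_{\rm sep}(n)$ be the number of these that are essentially separable. All counts equal one for $n=0$.

**Theorem 4.1.** *There are constants $0<\kappa_{\rm dag}<\kappa_{\rm sep}<\kappa_{\rm dir}<\infty$ such that*
$$N_{\rm dag}(n)\sim\kappa_{\rm dag}D_n,\qquad N_{\rm sep}(n)\sim\kappa_{\rm sep}D_n,\qquad N_{\rm dir}(n)\sim\kappa_{\rm dir}D_n.$$
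*Each constant $\kappa$ is given in terms of the corresponding count $N$ by the absolutely convergent series*
$$\kappa=\sum_{m\ge0}\frac1{g(m)}\sum_{j=0}^m(-1)^j\binom mj2^{j(m-j)}N(m-j).\tag{3}$$

The existence of $\kappa_{\rm dag}>0$ is the result of Schmid and Sly. The answer to our question follows at once from the theorem.

**Corollary 4.2.** *Among the separation equivalence classes of directed graphs, the proportion that is essentially separable converges to $\kappa_{\rm sep}/\kappa_{\rm dir}\in(0,1)$.*

The strict inequalities come from the graphs $G_1$ and $G_2$, which give
$$\kappa_{\rm sep}-\kappa_{\rm dag}\ge\frac{3\kappa_{\rm dag}}{g(4)},\qquad \kappa_{\rm dir}-\kappa_{\rm sep}\ge\frac{6\kappa_{\rm dag}}{g(4)}.\tag{4}$$
Since $g(4)\approx313$, there are in the limit at least 19 essentially cyclic classes for every 1000 classes of DAGs. The main difficulty is to show that $N_{\rm dir}(n)/D_n$ is bounded. This follows from the results of the next section.

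## 5. Locating feedback in a typical equivalence class

In this section we show that a typical class contains only graphs with small cores. Define $p(n)$ and $q(n)$ so that the directed graphs on $n$ labelled vertices have $p(n)g(n)$ profiles, and those without sinks have $q(n)g(n)$ profiles. Thus $p(0)=q(0)=1$.

**Proposition 5.1.** *The sequence $p(n)$ is bounded, and $q(n)\le2^{-\Omega(\log^2n)}$.*

**Theorem 5.2.** *There are constants $C,\gamma>0$ such that, for all $n,r\ge1$, a uniformly chosen equivalence class of directed graphs on $n$ vertices contains a graph whose core has at least $r$ vertices with probability at most $C\,2^{-\gamma\log^2r}$.*

Conditioning on the core leaves the model of a DAG (Lemma A.2). Hence a typical model becomes a DAG model after conditioning on boundedly many variables.

The rate in Theorem 5.2 is attained at $r=n$.

**Proposition 5.3.** *With probability at least $2^{-O(\log^2n)}$, every directed graph in a uniformly chosen class has all $n$ vertices in its core.*

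The construction gives each vertex of a two-cycle about $\log n$ parents that have no other child. These parents suffice to reveal all the remaining edges into the cycle.

## 6. Discussion

### 6.1. Relation to results for acyclic graphs

Schmid and Sly [13] obtain their limit from a layer decomposition of a random DAG. We instead apply Robinson's inclusion–exclusion argument for (2) directly to models. It is no longer exact, but its error is summable, and this gives (3). For DAGs, the counts $1,1,2,11,185,8782,1067825$ from [5] give a partial sum of about $0.273$, in line with the ratios of about $0.27$ reported there.

### 6.2. Relation to characterizations of equivalence

Richardson's characterization [11] shows that a cyclic model contains information beyond its inseparable pairs and ancestor relations. It also matters whether a vertex descends from a common child of two others. Profiles record this information. Proposition 5.1 shows that it increases the number of models by only a bounded factor.

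### 6.3. Open problems

Our estimates are too crude to give a numerical value for $\kappa_{\rm sep}/\kappa_{\rm dir}$. We have also counted only the classes that contain a directed graph. Our bound for large components fails when undirected edges are allowed, so the reciprocal graphs of Koster [7] and general mixed graphs need further arguments.

## Appendix A. Proofs of properties of separation

**Proof of Proposition 2.1.** We include the argument because our definition uses walks. Let $A=\mathrm{An}(C\cup\{i,j\})$. A connecting walk lies in $A$. Its successive non-colliders avoid $C$ and are equal or adjacent in $M(A)$, so they give a path in $M(A)$ that avoids $C$.

Conversely, such a path expands to a walk in $G[A]$ whose non-colliders avoid $C$. Consider a collider outside $C$. If it is an ancestor of $C$, insert a shortest directed path to $C$, traversed forwards and then backwards. Otherwise it has a directed path to $i$ or $j$ that avoids $C$, and we replace the corresponding end of the walk by this path. Each step reduces the number of colliders outside $C$. ∎

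**Lemma A.1.** *Let $S$ be a set of sinks of $G$. Given $S$, the model $I(G)$ determines, and is determined by, the model $I(G-S)$ and the parent sets of the vertices of $S$.*

**Proof.** The model $I(G)$ determines $I(G-S)$ by (M1). A sink is separated from every non-parent by its parents. Its parents are therefore exactly the vertices inseparable from it.

For the converse it suffices to add one sink $v$. For $C\not\ni v$, call two vertices outside $C\cup\{v\}$ *linked* if they are equal or are connected given $C$ in $G-v$. Cutting walks at their first and last visits to $v$ shows the following.

- Statements that do not involve $v$ are unchanged.
- The vertices $i$ and $v$ are connected given $C$ exactly when $i$ is linked to a parent of $v$.
- The vertices $i$ and $j$ are connected given $C\cup\{v\}$ exactly when they are linked or each is linked to a parent of $v$. ∎

**Lemma A.2.** *Let $W$ be the core of $G$.*

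1. *A vertex $x\notin W$ is separable from every vertex not adjacent to it.*
2. *For $i,j,C$ outside $W$, we have $i\perp j\mid C\cup W$ in $G$ if and only if $i\perp j\mid C$ in the DAG $G-W$.*

**Proof.** Suppose that $x$ and $u$ are non-adjacent and inseparable. By (M3), they have a common child in $\mathrm{An}(\{x,u\})$. This child lies on a cycle, so $x\in W$. This proves the first claim.

A walk between vertices outside $W$ that enters $W$ does so at a non-collider. It is therefore not connecting given $C\cup W$, which proves the second claim. ∎

**Proof of Proposition 3.1.** For the forward direction, let $G$ be equivalent to a separable mixed graph $H$, and put $A=\mathrm{An}(T)$. Suppose that two parents $u,v$ of $T$ are non-adjacent in $M(A)$. Take a shortest path between them in $M(A)$ with all its internal vertices in $T$. It has no chords.

Each consecutive pair on the path contains a vertex of $T$, so every ancestral set containing the pair contains $A$. The pair is therefore inseparable, and hence adjacent in $H$. Thus $H$ has a path with the same vertex sequence.

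If this path had a collider section, the vertices $x,y$ on either side of it would be connected given $A\setminus\{x,y\}$, contrary to (M3). So it has none, and it connects $u$ and $v$ given $A\setminus(T\cup\{u,v\})$. This contradicts (M3) for the ancestral set $A\setminus T$, because $M(A\setminus T)\subseteq M(A)$.

For the backward direction, form a chain graph $H$ by taking, for every component $T$, the edges of $\Gamma_T$ that meet $T$. Edges inside $T$ are undirected, and the others point into $T$. The chain components of $H$ are the components of $G$, with the same parents. So the anterior sets of $H$ are the ancestral sets of $G$.

Separation in a chain graph obeys the criterion of Proposition 2.1 with anterior sets in place of ancestral sets. Its moral graph joins adjacent vertices and any two parents of a chain component [4, 16]. On each such set $A$, the moral graph of $H$ contains $M(A)$ by construction and is contained in $M(A)$ by hypothesis. Hence $G$ is equivalent to $H$, and chain graphs are separable. ∎

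## Appendix B. Proofs related to large components

For a component $T$ with $t$ vertices, the graph $\Gamma_T$ is a union of $t$ cliques. In a DAG with a fixed order, the edges meeting $t$ vertices carry about $tn-t^2/2$ bits. The next lemma shows that a large component carries strictly less.

**Lemma B.1.** *There are constants $K,\varepsilon>0$ such that, whenever $n\ge2$ and $n\ge t\ge K\log n$, at most $2^{tn-(1/2+\varepsilon)t^2}$ graphs on $n$ labelled vertices have an edge set that is a union of $t$ cliques.*

**Proof.** As in [3], let $S_v\subseteq\{1,\dots,t\}$ list the cliques containing $v$. Two vertices are adjacent exactly when their sets intersect. We encode the graph and call $tn$ minus the number of bits used the *saving*. It suffices to save $(1/2+\varepsilon)t^2$ bits, for some fixed $\varepsilon>0$, in each of boundedly many cases. The notation $o(\cdot)$ refers to $K\to\infty$, which forces $t\to\infty$ and $\log n=o(t)$.

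Call $v$ *light* if $|S_v|\le t/100$, and *heavy* otherwise. The set of a light vertex can be recorded with $0.1t$ bits.

*Case 1: there are at least $0.9t$ light vertices.* Name $\lceil0.9t\rceil$ of them and record all the sets. The saving is at least $(0.81-o(1))t^2$.

In the remaining cases there are fewer than $0.9t$ light vertices, and we use the following observation.

$(*)$ Once the sets of the vertices in $J$ are recorded, the neighbours in $J$ of any other vertex $w$ can be recorded with $(0.99+o(1))t$ bits.

Indeed, if $w$ has a heavy non-neighbour $v\in J$, we name $v$ and record $S_w$ as a subset of the complement of $S_v$. Otherwise one bit for each light vertex of $J$ suffices.

*Case 2: $n\ge200t$.* Let $J$ consist of the light vertices and a maximal collection of disjoint non-adjacent pairs of heavy vertices. Such a pair has disjoint sets and needs only $t\log3<1.6t$ bits. The vertices outside $J$ form a clique. By $(*)$, we use at most $(0.99+o(1))t$ bits per vertex, so the saving is at least $tn/200\ge t^2$.

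*Case 3: $n<200t$.* Put $s=10^9$. Choose a maximal collection of vertex-disjoint copies of $K_{s,s}$ in the complement of the graph, and let $J$ be their vertex set. Write $n=at$ and $|J|=bt$.

A graph on at most $n$ vertices with no $K_{s,s}$ has $O(n^{2-1/s})$ edges [8]. So the copies, and the graph induced outside $J$, can be recorded with $o(t^2)$ bits. We have three encodings.

(i) For each copy, record the union of the sets on one side. The sets on that side lie in this union, and those on the other side lie in its complement. All $2s$ sets therefore take $(s+1)t$ bits. Then use $(*)$. The saving is at least
$$(0.49b+0.01a-10^{-7}-o(1))\,t^2.$$

(ii) Record one bit for each pair meeting $J$. The saving is at least $(a-ab+b^2/2-o(1))t^2$. For $b\le1$, since $a\ge1$, this is at least
$$\left(\tfrac12+\tfrac12(1-b)^2-o(1)\right)t^2.$$

(iii) There are more than $0.1t$ heavy vertices, so one of the cliques has more than $t/1000$ vertices. Name it and record one bit for every pair not inside it. The saving is at least
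$$\left(\tfrac12-\tfrac12(a-1)^2+\tfrac12\cdot10^{-6}-o(1)\right)t^2.$$

Use (iii) if $a\le1+10^{-4}$. Otherwise use (ii) if $b\le1-10^{-6}$, and (i) if not. In each case the coefficient of $t^2$ exceeds $1/2$ by a fixed amount. ∎

## Appendix C. Proofs related to locating feedback

We prove Proposition 5.1 by removing final sets and counting the ways to put them back. Throughout, $m$ is large, $\ell=\log m$, and implied constants are absolute.

### C.1. Descriptions and weights

A *description* on a vertex set of size $n\le m$ consists of a subset $F$ and some data. For every graph $G$ that has $F$ as a final set and agrees with the data, the description and the profile of $G-F$ must determine the profile of $G$. Its *weight* is $g(n-|F|)/g(n)$.

A collection of descriptions with nonempty sets $F$ and total weight $w$ accounts for at most
$$w\,g(n)\max_{j<n}p(j)\tag{5}$$
profiles. If we describe $F$ and then a final set of $G-F$, the weights multiply.

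A collection has *excess* at most $x$ at size $k$ if each $k$-set has at most $2^{k(n-k)+\binom k2+x}$ descriptions. By (1), its descriptions of size $k$ then have total weight at most $2^x\rho^k/k!\le2^{x+1}$. We use three basic estimates.

- **(W1)** Final sets of size $k$ that induce DAGs, described by all edges with heads in them, have total weight $\delta_k=O(1)$.
- **(W2)** Terminal components $T$ of size $t$, described by $\Gamma_T$, have excess at most $t^2$. For $t\ge K\ell$ they have excess $-\Omega(t^2)$, by Lemma B.1.
- **(W3)** Final sets with fewer than $k$ vertices and all components smaller than $\tau$ have descriptions of total weight $2^{O(k\min(\tau,\ell))}$. To see this, apply (W2) to one component at a time and sum over the $2^{O(k)}$ sequences of sizes.

### C.2. Clusters

The next lemma finds a final set that either has small weight or contains a cycle into which edges are hard to detect.

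**Lemma C.1.** *Let $m/2\le n\le m$. To every graph on $n$ vertices without sinks one can assign a nonempty final set, called its cluster, and label it cheap or critical, so that the following hold.*

*(a) The cheap clusters have descriptions of total weight $2^{-\Omega(\ell^2)}$. Those with at least $\ell^9$ vertices have total weight $2^{-\Omega(\ell^{18})}$.*

*(b) A critical cluster $X$ has at most $2\ell^{1.3}$ vertices. It contains a distinguished vertex $z$ on a cycle, and at most $\ell^{1.3}$ vertices outside $X$ are not ancestors of $z$.*

*(c) With $X$ and $z$ as in (b), put $R=(X\cap\mathrm{An}(z))\setminus\{z\}$. After at most $\ell/9$ exceptional members of $\mathrm{fa}(z)$ are omitted, the remaining members $v$ satisfy*
$$\sum_v2^{-|\mathrm{ch}(v)\cap R|}\le\tfrac12.$$

**Proof.** We use the following parameters.

| $i$ | $\tau_i$ | $k_i$ | $h_i$ |
|---|---|---|---|
| 1 | $\ell^{0.5}$ | $\ell^{1.1}$ | $\ell/10$ |
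| 2 | $\ell^{1.2}$ | $\ell^{1.3}$ | $\ell^{1.3}$ |

They satisfy $\ell=o(k_i)$, $\tau_i=o(h_i)$, $h_i\le k_i$ and $k_i\tau_i=o(h_i^2)$.

Start with $H_1=G$. For $i=1,2$, let $Z_i$ be the set of vertices of $H_i$ that have no descendant in a component of size at least $\tau_i$. It is a final set of $H_i$.

- If $|Z_i|\ge k_i$, remove terminal components one at a time to obtain a final set $F\subseteq Z_i$ of $H_i$ with $k_i\le|F|<k_i+\tau_i$. We stop at *level* $i$.
- Otherwise put $H_{i+1}=H_i-Z_i$. Every terminal component of $H_{i+1}$ has size at least $\tau_i$.

If we reach $H_3$, let $F$ be one of its terminal components. The cluster is $F$ together with the sets $Z_i$ removed before it. By (W3), removing $Z_1$ multiplies the weight by $2^{O(\ell^{1.6})}$, and removing $Z_2$ multiplies it by $2^{O(\ell^{2.3})}$.

Clusters that reach $H_3$ are labelled cheap. Those with $|F|=t\ge\ell^{1.2}$ have total weight $2^{O(\ell^{2.3})-\Omega(t^2)}$, which is sufficient for both bounds in (a). All other clusters have at most $2\ell^{1.3}$ vertices.

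Now suppose that we stop at level $i\le2$. Work in $H_i$, and write $k=|F|$, $\tau=\tau_i$ and $h=h_i$. Describe $F$ by all edges with heads in it. Choose a terminal component $T\subseteq F$ with as many ancestors in $F$ as possible, and put $B=(\mathrm{An}(T)\cap F)\setminus T$.

A *probe* is a vertex of $B$ with fewer than $\ell^{0.1}$ children in $B$, or a vertex outside $F$ with fewer than $2\ell$ children in $B$.

*Case 1: $|B\cup T|\le k/10$.* Every vertex of $F$ is an ancestor of a terminal component in $F$, so it has at most $k/10$ parents in $F$. There are at most $2^{0.47k^2}$ such graphs on $F$. The excess is $-\Omega(k^2)$, and we label the cluster cheap.

*Case 2: $|B\cup T|>k/10$ and there are more than $h$ probes.* Here $|B|\ge k/20$. Fix the components of $F$ in a topological order, the edges inside them, and the set $B$. There are $2^{O(k\tau)}$ choices. What remains is one bit for every other pair meeting $F$, and we regard these bits as independent fair coins.

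Since $\ell=o(|B|)$, a given vertex outside $F$ is a probe with probability at most $2^{-|B|/2}$. The probability of at least $h/2$ such probes is at most
$$(m\,2^{-|B|/2})^{h/2}\le2^{-\Omega(h^2)}.$$
Any $\lceil h/2\rceil$ vertices of $B$ span $\Omega(h^2)$ pairs in different components. If all are probes, they span only $O(h\ell^{0.1})$ edges. So the probability of at least $h/2$ probes in $B$ is at most $2^{k-\Omega(h^2)}$.

The excess is therefore $O(k\tau)-\Omega(h^2)=-\Omega(h^2)$, and we label the cluster cheap. This completes (a).

*Case 3: $|B\cup T|>k/10$ and there are at most $h$ probes.* We label the cluster critical. We have $|T|\ge2$ at level 1 because $G$ has no sink, and $|T|\ge\tau_1$ at level 2. Every non-probe outside $F$ has a child in $B$. So (b) holds for every $z\in T$.

Call a vertex *exceptional* if it is a probe or belongs to $T$, and has at most $\ell^{0.1}$ children in $T$. At level 1 there are at most $h+\tau\le\ell/9$ exceptional vertices, and we take any $z\in T$. At level 2, averaging gives a vertex $z\in T$ whose family contains at most
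$$(h+\tau)(\ell^{0.1}+1)/\tau_1=O(\ell^{0.9})$$
exceptional vertices.

Consider a non-exceptional $v\in\mathrm{fa}(z)$. If $v$ is a probe or lies in $F$, it has at least $\ell^{0.1}-1$ children in $(B\cup T)\setminus\{z\}$, and there are $O(\ell^{1.3})$ such vertices. Otherwise it has at least $2\ell$ children in $B$. The sum in (c) is thus at most
$$O(\ell^{1.3})\,2^{-\ell^{0.1}}+m\,2^{-2\ell}=o(1).\qquad∎$$

### C.3. Graphs without sinks

**Lemma C.2.** *For large $m$, we have $q(m)\le2^{-\Omega(\ell^2)}\max_{j<m}p(j)$.*

**Proof.** For each profile without sinks on $m$ vertices, choose a graph $G$ with that profile and as many edges as possible. By (5), it suffices to describe nonempty final sets of these graphs with total weight $2^{-\Omega(\ell^2)}$. If the cluster of $G$ is cheap, Lemma C.1(a) does this. We therefore assume that it is critical.

Remove the cluster. Then remove all vertices outside the core of the remaining graph, and call this possibly empty set an *acyclic block*. The remaining graph again has no sink, so we can repeat these two steps. Put $J=\lceil\ell^5\rceil$, and stop as soon as one of the following occurs.

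- **(S1)** A cluster with at least $\ell^9$ vertices has been removed.
- **(S2)** At least $\ell^7$ cheap clusters have been removed.
- **(S3)** The next acyclic block has at least $\ell^9$ vertices. We then remove only a final subset of it with $\lceil\ell^9\rceil$ vertices.
- **(S4)** $J$ critical clusters have been removed.

Apart from the last cluster in (S1), only $O(\ell^{16})$ vertices are removed. Hence Lemma C.1 applies at every step.

Describe cheap clusters as in Lemma C.1. Describe critical clusters and acyclic blocks by all edges with heads in them. For a critical cluster we allow every possible set of such edges, which gives excess $O(\ell^{2.6})$.

By (W1), a cheap cluster with its following block has total weight at most $\alpha=2^{-\Omega(\ell^2)}$. A critical cluster with its following block has total weight at most $2^{\ell^3}$. So all sequences of descriptions together have weight at most
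$$\sum_{j\le J}2^{j\ell^3}(1-\alpha)^{-j-1}=2^{O(\ell^8)}.\tag{6}$$
Sequences ending in (S1) have an extra factor $2^{-\Omega(\ell^{18})}$. For (S2), extract a factor $\alpha^{\ell^7/2}=2^{-\Omega(\ell^9)}$ and use (6) with $\sqrt\alpha$ in place of $\alpha$. Both totals are small enough.

Suppose that the process ends in (S3) or (S4). Let $L$ be the set of removed vertices and $P$ its complement. A *witness* for a critical cluster with distinguished vertex $z$ is a parent $v\in P$ of $z$ that has no other child in $L\cap\mathrm{An}(z)$.

*Case 1: some critical cluster has no witness.* Let $z$ be its distinguished vertex, and put $R'=(L\cap\mathrm{An}(z))\setminus\{z\}$. Call a set $Y\subseteq L\setminus\{z\}$ *absorbing* if, for every $v\in\mathrm{fa}(z)$, the set $Y\cap R'$ contains $v$ or a child of $v$.

No vertex $w\in P\setminus\mathrm{pa}(z)$ has $\mathrm{ch}(w)\cap L$ absorbing. Such a vertex would be an ancestor of $z$, adjacent in $M(\mathrm{An}(z))$ to every member of $\mathrm{fa}(z)$. Adding the edge $w\to z$ would then preserve the profile, contrary to the choice of $G$.

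On the other hand, many sets are absorbing. For every $v\in\mathrm{fa}(z)$, the set $R'$ contains $v$ or a child of $v$:

- if $v\in L\setminus\{z\}$, it contains $v$;
- if $v=z$, it contains the next vertex on a cycle through $z$;
- if $v\in P$, it contains a child because $v$ is not a witness.

Choose one such element for each exceptional $v$ in Lemma C.1(c). A uniformly random subset of $L\setminus\{z\}$ contains all these elements with probability at least $2^{-\ell/9}$. Conditionally on this, it is absorbing with probability at least $1/2$, by Lemma C.1(c). So the absorbing sets have density at least $m^{-1/8}$.

We now describe $L$ in one step, by all edges with heads in it. The excess is $O(\ell^{32})$. Fix $G[L]$ and $z$, which determine $R'$, and choose the edges from $P$ to $L$ by fair coins. First reveal the parents of $z$ and their children in $L$. This determines which sets are absorbing.

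Except with probability $2^{-\Omega(m)}$, at least $m/4$ vertices of $P$ are not parents of $z$. Their sets of children in $L$ are independent uniform subsets of $L\setminus\{z\}$. Hence the probability that the absorbing sets have density at least $m^{-1/8}$ and none of them occurs is at most $2^{-\Omega(m^{7/8})}$. The total weight in this case is therefore at most $2^{-\Omega(m^{7/8})}$.

*Case 2: every critical cluster has a witness, and (S3) occurs.* By Lemma C.1(b), a witness for the first cluster has at most $\ell^{1.3}$ children in the last block. Among all descriptions of that block, the proportion in which some outside vertex has so few children is at most $m\,2^{-\ell^9/2}$. By (6), the total weight is $2^{-\Omega(\ell^9)}$.

*Case 3: every critical cluster has a witness, and (S4) occurs.* Let $z_1,\dots,z_J$ be the distinguished vertices in order of removal, with witnesses $v_1,\dots,v_J$. If $j'>j$ and $v_j\to z_{j'}$, then $z_{j'}$ is not an ancestor of $z_j$. By Lemma C.1(b), for each $j$ this happens for at most $\ell^{1.3}$ indices $j'$.

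In particular, no vertex occurs more than $\ell^{1.3}+1$ times among the witnesses. The first half of the list thus contains $\lceil\ell^{3.5}\rceil$ distinct vertices of $P$, each with at most $\ell^{1.3}$ children among $\{z_{j'}:j'>J/2\}$.

In the collection counted by (6), the edges from $P$ to the critical clusters range freely. Take a union bound over the choices of these witnesses and of the vertices $z_{j'}$. The proportion of descriptions with the property above is at most
$$m^{2J}\,(2^{-J/4})^{\ell^{3.5}}=2^{-\Omega(\ell^{8.5})}.$$
This outweighs (6), and the lemma follows. ∎

### C.4. Proofs of the results of Section 5

**Proof of Proposition 5.1.** By (W1), at most $g(n)\,q(m)\,\delta_{n-m}$ profiles on $n$ vertices have a core of size $m$. Put $Q_n=\sum_{m\le n}q(m)$. Then $p(n)=O(Q_n)$, and Lemma C.2 gives
$$Q_m\le\left(1+2^{-\Omega(\log^2m)}\right)Q_{m-1}$$
for large $m$. The product of these factors converges. Thus $Q_n$ and $p(n)$ are bounded, and Lemma C.2 gives the bound on $q(n)$. ∎

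**Proof of Theorem 5.2.** At most $g(n)\sum_{m=r}^nq(m)\delta_{n-m}$ classes contain a graph with a core of size at least $r$. Apply Proposition 5.1 and divide by $N_{\rm dir}(n)\ge N_{\rm dag}(n)=\Theta(g(n))$. ∎

**Proof of Proposition 5.3.** Put $s=\lceil\log n\rceil+3$. Fix vertices $a_1,\dots,a_s,b_1,\dots,b_s,c,d$, and let $P$ be the set of remaining vertices. On $P$, take one DAG from each DAG model. Add the edges $a_i\to c$, $b_i\to d$ and $c\rightleftarrows d$. Then add edges from $P$ to the fixed vertices, subject to two conditions.

1. Every vertex of $P$ is a parent of some but not all $a_i$, and of some but not all $b_i$.
2. Every $a_i$ has a parent outside $\mathrm{pa}(c)$, and every $b_i$ has a parent outside $\mathrm{pa}(d)$.

For random edges, the first condition fails with probability at most $4n2^{-s}\le1/2$ and the second with probability $o(1)$. For large $n$ we obtain at least
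$$\tfrac13N_{\rm dag}(|P|)\,2^{(2s+2)|P|}\ge g(n)\,2^{-O(\log^2n)}$$
graphs.

Their models are distinct. By (M1) and Lemma A.1, the model determines the DAG model on $P$ and the parents of every $a_i$ and $b_i$. By (M3), it also determines the moral graph $M(V)$ on the whole vertex set. A vertex of $P$ is a parent of $c$ exactly when it is adjacent in $M(V)$ to every $a_i$, and similarly for $d$.

In any directed graph, the neighbours of a sink in $M(V)$ form a clique. Here every vertex has two non-adjacent neighbours in $M(V)$:

- Each vertex of $P\cup\{c,d\}$ is adjacent to some $a_i$ and some $b_j$, and these are non-adjacent.
- The vertex $a_i$ is adjacent to a parent $w\notin\mathrm{pa}(c)$ and to some $a_j\notin\mathrm{ch}(w)$, and these are non-adjacent. The same argument applies to $b_i$.

So no equivalent directed graph has a sink. Finally, $N_{\rm dir}(n)=O(g(n))$ by Proposition 5.1. ∎

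## Appendix D. Proofs related to counting equivalence classes

### D.1. Convergence

**Lemma D.1.** *At most $2^{-\Omega(\log^2n)}g(n)$ models of directed graphs on $n$ vertices have a vertex that is separable from fewer than $n/10$ others.*

**Proof.** By Proposition 5.1, we may disregard profiles whose core $W$ has more than $n/2$ vertices. In the others, Lemma A.2 shows that such a vertex $u$ has fewer than $n/10$ non-neighbours in $V\setminus W$.

If $u\in W$, describe $V\setminus W$ as one acyclic final set. If $u\notin W$, describe it as three in succession: the non-ancestors of $u$, then $\{u\}$, then the rest. By (W1), for each size of $W$ the total weight is $O(n)$, including the choice of $u$.

In both cases the adjacencies between $u$ and the other vertices of $V\setminus W$ are at least $n/2-1$ free bits. The condition on $u$ therefore reduces the weight by a factor $2^{-\Omega(n)}$. Sum over the size of $W$, using $\sum_mq(m)<\infty$. ∎

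Call a vertex a *definite sink* of a model if it is a sink in every directed graph with that model.

**Lemma D.2.** *Let $S$ be a set of sinks of $G$, and let $v\in S$. If every parent of $v$ is separable in $G-S$ from another parent of $v$, then $v$ is a definite sink of $I(G)$.*

**Proof.** Suppose that $v\to u$ in an equivalent directed graph $G'$. Then $u$ is inseparable from $v$, so it is a parent of $v$ in $G$. Choose another parent $u'$ and a set $C$ disjoint from $S$ with $u\perp u'\mid C$. By (M2) in $G'$, we have $u\perp u'\mid C\cup\{v\}$. This contradicts the walk $u\to v\leftarrow u'$ in $G$. ∎

**Lemma D.3.** *Let $\mathcal F$ be a family of directed graphs that contains the graph with no vertices and is closed under relabelling and under adding and deleting sinks. Let $N(n)$ count its models on $n$ labelled vertices. Then the series (3) converges absolutely, and $N(n)/D_n$ converges to its sum.*

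**Proof.** Call $S$ a *sink set* of a model $I$ if all its vertices are sinks in some one graph of $\mathcal F$ with model $I$. By Lemma A.1, a given $j$-set is a sink set of exactly $2^{j(n-j)}N(n-j)$ models. Thus the $n$th term $r_n$ of (3) satisfies
$$g(n)\,r_n=\sum_I\ \sum_{S\text{ a sink set of }I}(-1)^{|S|}.$$

Every set of definite sinks is a sink set. These sets contribute $0$ to the inner sum if $I$ has a definite sink, and $1$ otherwise. Call a pair $(I,S)$ *bad* if the sink set $S$ contains a vertex that is not a definite sink. A model with no definite sink either has a graph without sinks or occurs in a bad pair. Hence
$$|r_n|\le q(n)+\frac{2\,\#\{\text{bad pairs}\}}{g(n)}.$$

To count bad pairs, choose $S$ of size $j$, a model on the other $n'=n-j$ vertices, and the parent sets of $S$. Suppose that this model is not among those counted in Lemma D.1. Then at most a proportion $n'2^{-n'/10}$ of all subsets contain a vertex inseparable from all their other members. By Lemmas D.1 and D.2 and by (1),
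$$\frac{\#\{\text{bad pairs}\}}{g(n)}\le\sum_{j=1}^n\frac{j}{g(j)}\,\eta_{n-j},$$
where $\eta$ is a bounded sequence with $\eta_n\le2^{-\Omega(\log^2n)}$. Both $j/g(j)$ and $\eta_n$ are summable, so $\sum_n|r_n|<\infty$.

By (1), the sequence $r_n$ is the convolution of $N(n)/g(n)$ with $(-1)^n/g(n)$. By (2), the latter sequence is the convolution inverse of $\delta_n$. Therefore
$$\frac{N(n)}{g(n)}=\sum_{m=0}^nr_m\,\delta_{n-m}.$$
Divide by $\delta_n$ and apply dominated convergence. ∎

### D.2. Proof of Theorem 4.1

Lemma D.3 applies to DAGs and to all directed graphs. By Proposition 3.1, it also applies to essentially separable directed graphs. This gives the three finite limits and formula (3). Since $\kappa_{\rm dag}>0$, it remains to prove (4).

Call $G$ an *extension* if its core $W$ induces a copy of $G_1$ or $G_2$. We claim that $W$ lies in the core of every equivalent directed graph $G'$.

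Suppose not. Then some $x\in W$ lies outside the core of $G'$ and has no child in $W$ in $G'$. By Lemma A.2, every vertex of $W$ that is inseparable from $x$ is a parent of $x$ in $G'$.

*Case 1: $x$ lies on the cycle of $G$.* There are $u,v\in W$, both inseparable from $x$, with $u\perp v\mid W\setminus\{u,v\}$. In $G_1$ they are the neighbours of $x$, and in $G_2$ they are $a$ and $b$. This contradicts the walk $u\to x\leftarrow v$ in $G'$.

*Case 2: $G[W]$ is a copy of $G_2$ and $x$ is $a$ or $b$.* By symmetry, let $x=a$. Then $c\to a$ in $G'$. By (M2), the statement $a\perp b\mid\emptyset$ implies $a\perp b\mid\{c\}$, which is false in $G$.

This proves the claim. It follows that no extension is equivalent to a DAG, and that equivalent extensions have the same core $W$. By (M1) and Lemma A.2, the model of an extension also determines $I(G[W])$, the edges leaving $W$, and the model of the DAG $G-W$.

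On four labelled vertices, the copies of $G_1$ give three distinct models and the copies of $G_2$ give six, distinguished by their separable pairs. Each of these nine models yields at least
$$\binom n42^{4(n-4)}N_{\rm dag}(n-4)\sim\frac{\kappa_{\rm dag}}{g(4)}\,D_n$$
models of extensions, and all of these are distinct. By Proposition 3.1, extensions of $G_1$ are essentially separable and extensions of $G_2$ are essentially cyclic. This proves (4) and the theorem. ∎
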